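# Trading Variables for Moments in Causal Discovery from Data Sets with Non-Identical Variable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear acyclic causal model over $d$ variables can be learned from data sets that measure different subsets of the variables and have different noise distributions. The existing guarantee uses the entire distribution of every data set. We ask which moments are actually needed when each data set measures $k$ variables, and we find an exact trade-off. Suppose every $k$-subset is measured twice. For almost every acyclic coefficient matrix, moments up to order $r$ identify the model if and only if $\binom{k+r-1}{r}>d$. In particular, Gaussian noise is allowed once about $\sqrt{2d}$ variables are measured together. The same threshold holds asymptotically for Erdős–Rényi graphs of constant density. To cover every graph with generic parameters, the sharp condition becomes $k+r-1>d$, for $k\ge3$ and under a no-cancellation assumption. Below these thresholds, no finite number of data sets suffices. We also give a closed-form estimator, and we show that the critical order determines the sample complexity when the noise is nearly Gaussian.

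## 1 Introduction

Causal discovery aims to recover causal relations from observational data. For linear acyclic models, non-Gaussian noise makes the whole graph identifiable, provided that all variables are recorded together (Shimizu et al. 2006). In many studies, however, the variables are divided among laboratories, and the laboratories sample different populations.

Huang, Zhang, Gong, and Glymour (2020) proposed CD-MiNi for this situation. In their model the data sets share the causal coefficients, while the measured variables and the noise distributions may both differ. Their identifiability argument applies overcomplete independent component analysis (ICA) to each data set, and so places no limit on the order of the statistics involved. In practice, only low-order moments can be estimated reliably, and a laboratory may release nothing beyond a covariance matrix.

This suggests a question. *If each laboratory measures $k$ of the $d$ variables, up to what order $r$ must it report moments?*

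The question needs both features of the model. Without noise shifts, moments from different laboratories can simply be pasted together. Without missing variables, shifts in the variances already identify the model. When both features are present, each laboratory brings $d$ new unknowns at every order, and these can absorb everything it reports about an edge.

Our contributions are the following.

- For the complete directed acyclic graph (DAG), that is, for almost every acyclic coefficient matrix, we show that the threshold is exactly $\binom{k+r-1}{r}>d$ (Theorem 2). The causal order is not assumed known.
- For a guarantee over all DAGs, we show that it is exactly $k+r-1>d$ (Theorem 3). The worst case is attained by a graph with only $2d-3$ edges.
- We give a closed-form estimator, and the exact sample-size exponent for nearly Gaussian noise (Theorem 4).
- We extend the first threshold, asymptotically, to random DAGs (Theorem 5).

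Both conditions are symmetric in $k-1$ and $r$. Table 1 shows the values for $d=100$.

| Moment order $r$ | 2 | 3 | 4 | 5 | 7 | 13 |
|---|---|---|---|---|---|---|
| Least $k$, complete DAG | 14 | 8 | 6 | 5 | 4 | 3 |
| Least $k$, every DAG | 100 | 99 | 98 | 97 | 95 | 89 |

Table 1: Number of variables, out of 100, that must be measured together.

## 2 Motivation and Related Work

Methods such as ION (Tillman, Danks, and Glymour 2009) and COmbINE (Triantafillou and Tsamardinos 2015) integrate overlapping variable sets through conditional independences, and generally leave several graphs. CD-MiNi obtains a single graph under non-Gaussianity and a condition on the shared rows of the mixing matrix. Later work treats two leave-one-variable-out marginals (Schkoda et al. 2025) and nonlinear additive models (Suzuki et al. 2026).

Finite-order results exist for a single data set with hidden confounders. For two variables with $h$ confounders, Schkoda, Robeva, and Drton (2024) use cumulants up to order $h+2+\lceil(\sqrt{8h+17}-3)/2\rceil$ and obtain $h+1$ candidate effects. See also Tramontano et al. (2025) and Cai and Hara (2026). In our setting, where other laboratories record the missing variables, Theorem 3 gives a unique model at order $h+2$ when each data set omits $h$ variables. Theorem 2 typically needs far less.

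Variance shifts have been used when all data sets measure the same variables (Rothenhäusler et al. 2015; Ghassami et al. 2017; Adams, Hansen, and Zhang 2021). The corner $k=d$, $r=2$ of our results belongs to that line of work. Linear independence of powers of mixing columns is a familiar condition in overcomplete ICA (De Lathauwer and Castaing 2008; Wang and Seigal 2024). To our knowledge, the trade-off between $k$ and $r$ has not been determined before.

For an illustration, take the complete DAG on $x_1,x_2,x_3$, measured in pairs. The pairs containing $x_1$ reveal its total effects. The pair $(x_2,x_3)$ is driven by three noise terms. Its three second moments can be matched by adjusting the three noise variances, for any value of $b_{32}$ near the truth. Another laboratory does not help, since it has its own variances. However, the pair has four third moments and only three third noise cumulants, which leaves one equation for $b_{32}$.

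Such counting is not enough in general. The remaining equation can have false roots, a model with another causal order may fit, and missing edges can change the answer drastically.

## 3 Causal Model and Its Cumulants

Let $G$ be a DAG on $[d]=\{1,\dots,d\}$. We label the vertices so that edges go from smaller to larger labels; the analyst does not know this labeling. The model is

$$X=BX+E,\qquad X=AE,\qquad A=(I-B)^{-1},$$

where $b_{ij}=0$ unless $j\to i$ is an edge. The entry $a_{ij}$ is the sum, over directed paths from $j$ to $i$, of the products of the coefficients.

There are finitely many data sets, and data set $m$ measures $S_m\subseteq[d]$. Its noise terms $e^m_1,\dots,e^m_d$ are independent, centered and nonconstant, with finite moments of order $r\ge2$. Their distributions may depend on $m$, while $B$ does not. Write $\kappa^m_{j,q}$ for the $q$-th cumulant of $e^m_j$, and $\kappa_j^m=\kappa^m_{j,r}$.

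We represent column $j$ of $A$, restricted to a set $S$, by the linear form $a_j^S=\sum_{i\in S}a_{ij}y_i$ in formal variables $y_i$. For $S\subseteq S_m$, the $q$-th cumulant of $\sum_{i\in S}y_ix_i$ in data set $m$ is

$$K_q^{m,S}=\sum_{j=1}^d\kappa^m_{j,q}\,(a_j^S)^q. \tag{1}$$

Knowing the moments up to order $r$ is the same as knowing these polynomials for $q\le r$. The forms of degree $r$ in $k$ variables have dimension

$$N(k,r)=\binom{k+r-1}{r}=N(k-1,r)+N(k,r-1).$$

Let $\mathcal K_r$ be the interior of the set of attainable cumulant vectors $(\kappa_2,\dots,\kappa_r)$. For example, $\mathcal K_2=(0,\infty)$. The true noise cumulants range over $\mathcal K_r$, and "generic" means outside a Lebesgue null set.

A *competitor* is any linear acyclic model with the same moments up to order $r$ in every data set. It may have any graph and causal order, and it need not be generic. We mark its parameters with primes.

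**Definition 1.** Let $2\le k\le d$.

- $G$ is *$(k,r)$-identifiable* if, whenever each $k$-subset is measured by at least two data sets, for generic coefficients and cumulants every competitor has $B'=B$.
- $G$ is *$(k,r)$-unidentifiable* if, whenever all $|S_m|\le k$, for generic coefficients and all cumulants in $\mathcal K_r$ the competitors include a continuum of matrices $B'$.

Some repetition is needed in the first definition, since for $k=d$ a single covariance matrix does not determine the causal order.

## 4 Identifiability Conditions

We use one known result about mixing matrices, a consequence of the Lindström–Gessel–Viennot lemma and Menger's theorem.

**Theorem 1** (see Sullivant, Talaska, and Draisma 2010; Dai et al. 2026). *For generic coefficients and all $I,J\subseteq[d]$, the rank of $A_{I,J}$ is the least size of a vertex set that meets every directed path from $J$ to $I$. Paths of length zero count, and the set may contain endpoints.*

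In particular, $a_{ij}\ne0$ exactly when there is a path from $j$ to $i$. We also need two standard facts about powers of linear forms.

**Lemma 1.**

*(a) Let $Y$ be a set of nonzero, pairwise non-proportional linear forms with $|Y|\le\operatorname{rank}Y+r-1$. Then their $r$-th powers are linearly independent.*

*(b) Let $L$ be a space of forms of degree $r$, and $H$ a space of linear forms. Either $v^r\notin L$ for generic $v\in H$, or $L$ contains all forms of degree $r$ in a basis of $H$. These span a space of dimension $N(\dim H,r)$.*

*Proof.* (a) Fix $v\in Y$ and extend it to a basis $Y_0\subseteq Y$ of the span of $Y$. Choose a linear functional vanishing on $Y_0\setminus\{v\}$, and one vanishing on each of the at most $r-1$ elements of $Y\setminus Y_0$, all nonzero at $v$. Multiply them, repeating a factor to reach degree $r$. The product $f$ vanishes on $Y\setminus\{v\}$ but not at $v$. Since $f(w)$ is a linear function of $w^r$, the power $v^r$ is not in the span of the others.

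(b) The condition $v^r\in L$ is polynomial in $v$, so it holds on a null set or everywhere. By polarization, the $r$-th powers span all forms of degree $r$. □

### Two Reductions

The first reduction gives all our negative results. Call $S\supseteq\{d-1,d\}$ *saturated* if the span of $(a_1^S)^r,\dots,(a_d^S)^r$ contains every form of degree $r$ in $y_{d-1},y_d$.

**Lemma 2.** *Suppose every $S_m$ containing $d-1$ and $d$ is saturated. Then for all small $\delta$ there is a competitor whose mixing matrix is $A$ with $\delta$ added to $a_{d,d-1}$. Its noise cumulants tend to the true ones as $\delta\to0$.*

*Proof.* Put $t=d-1$. Fix $S=S_m$ and $2\le q\le r$. We claim that

$$(a_t'^S)^q-(a_t^S)^q=\sum_j g_j(\delta)\,(a_j^S)^q \tag{2}$$

for polynomials $g_j$ with $g_j(0)=0$. The left side is a polynomial in $\delta$ without constant term, so it suffices to show that its coefficients lie in the span of the $(a_j^S)^q$.

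If $d\notin S$, they vanish. If $d\in S$ and $t\notin S$, they are multiples of $y_d^q=(a_d^S)^q$. Otherwise they are forms in $y_t,y_d$. Differentiating $r-q$ times in $y_t$ shows that saturation at order $r$ implies saturation at order $q$, which proves the claim.

Now set

$$\kappa'^m_{t,q}=\frac{\kappa^m_{t,q}}{1+g_t(\delta)},\qquad \kappa'^m_{j,q}=\kappa^m_{j,q}-g_j(\delta)\,\kappa'^m_{t,q}\quad(j\ne t).$$

By (2), the polynomial (1) is unchanged. As $\mathcal K_r$ is open, these cumulants are attainable for small $\delta$. □

For $r=2$ both models can be taken Gaussian, and then the entire observed distributions coincide.

The second reduction locates the first mistake of a competitor. Call $C\subseteq[d]$ *ancestral* if it contains the parents of its elements. A *step* is a triple $(C,t,s)$ in which $C$ is ancestral, $t\notin C$ has all its parents in $C$, and $s\notin C\cup\{t\}$. A *panel* for the step is a set $T\subseteq C$ with $|T|\le k-2$. Given a panel, put

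$$S=T\cup\{t,s\},\qquad p=a_t^S=y_t+a_{st}y_s,\qquad W_T=\operatorname{span}\{(a_j^S)^r:j\in C\}.$$

Columns outside $C\cup\{t\}$ restrict to multiples of $y_s$. Hence, modulo $W_T$, the polynomial $K_r^{m,S}$ equals

$$F_m=\alpha_mp^r+\beta_my_s^r,\qquad \alpha_m=\kappa_t^m,\qquad \beta_m=\sum_{j\notin C\cup\{t\}}\kappa_j^ma_{sj}^r .$$

The sum $\beta_m$ contains $\kappa^m_s$ with coefficient one. So generic cumulants satisfy, for all steps and all $m\ne m'$,

$$\alpha_m\neq0,\qquad \alpha_m\beta_{m'}\ne\alpha_{m'}\beta_m. \tag{3}$$

For Theorem 3 only, we restrict the model class as follows.

**Assumption 1.** *For every $m$, every $i\in S_m$ and every nonempty $J\subseteq\{j:a_{ij}\ne0\}$, we have $\sum_{j\in J}\kappa_j^ma_{ij}^r\ne0$.*

This holds generically, and it always holds for $r=2$. For $r\ge3$, it asks that the non-Gaussianity of each sum of noise contributions be visible at order $r$.

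**Lemma 3.** *Let the true parameters be generic, and let each $k$-subset be measured twice. If a competitor has $B'\ne B$, then there are a step $(C,t,s)$ and a number $x$ for which one of the following holds. The congruence is modulo $W_T$, and holds for every panel $T$ and every $m$ with $S_m\supseteq T\cup\{t,s\}$.*

1. *(Wrong effect.) $x\ne a_{st}$, and $F_m\equiv\lambda_my_s^r+\mu_mz^r$ with $z=y_t+xy_s$.*
2. *(Wrong direction.) $a_{st}\ne0$, and $F_m\equiv\lambda_my_t^r+\mu_mz^r$ with $z=y_s+xy_t$.*

*In case 2, the forms $p^r,y_s^r,y_t^r$ are dependent modulo $W_T$ for every panel. If the competitor satisfies Assumption 1, then $\mu_m\ne0$ in both cases and $\lambda_m\ne0$ in case 2.*

*Proof.* Take a maximal ancestral set $C$ such that $A'$ and $A$ have the same columns in $C$, and the other columns of $A'$ vanish on the rows $C$. The empty set qualifies, and $C\ne[d]$. Let $u$ be the first vertex outside $C$ in the competitor's causal order. Row $u$ of $A'$ is supported on $C\cup\{u\}$.

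Suppose all true parents of $u$ lie in $C$, and put $t=u$. By maximality, $x=a'_{st}\ne a_{st}$ for some $s\notin C\cup\{t\}$. On $S$, column $t$ of $A'$ is $z$, and its other columns outside $C$ are multiples of $y_s$. This is case 1, with $\mu_m=\kappa'^m_t$.

Otherwise put $s=u$, and let $t$ be the earliest true ancestor of $s$ outside $C$. Then $(C,t,s)$ is a step with $a_{st}\ne0$. On $S$, column $s$ of $A'$ is $y_s+a'_{ts}y_t$, and its other columns outside $C$ are multiples of $y_t$. This is case 2, with

$$\mu_m=\kappa'^m_s,\qquad \lambda_m=\sum_{j\notin C\cup\{s\}}\kappa'^m_j(a'_{tj})^r.$$

These formulas give the claims under Assumption 1, since $a'_{tt}=a'_{ss}=1$.

Finally, suppose that in case 2 the forms $p^r,y_s^r,y_t^r$ are independent modulo $W_T$. Two data sets contain $S$, and by (3) their forms $F_m$ span the plane $\operatorname{span}(p^r,y_s^r)$ in the quotient. This plane lies in $\operatorname{span}(y_t^r,z^r)$, so it equals that span and contains $y_t^r$. This is a contradiction. □

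### Complete Graphs

**Theorem 2.** *Let $2\le k\le d$ and $r\ge2$. The complete DAG is $(k,r)$-identifiable if $N(k,r)>d$, and $(k,r)$-unidentifiable otherwise.*

*Proof.* The map $B\mapsto A$ is polynomial with a polynomial inverse. We may therefore treat the entries of $A$ below the diagonal as the free parameters.

**Necessity.** Let $N(k,r)\le d$, and let $S\supseteq\{d-1,d\}$ with $|S|\le k$. Build the span of the $(a_j^S)^r$ by inserting them in the order $j=d,\dots,1$.

A column $j\in S$ brings the new variable $y_j$, so it raises the dimension. A column $j\notin S$ is a generic linear form in the variables $y_i$ with $i\in S$, $i>j$, and these include $y_{d-1},y_d$. By Lemma 1(b), it raises the dimension unless $S$ is saturated. If all $d$ insertions raise the dimension, the span is the whole space, and $S$ is again saturated. Lemma 2 now applies.

**Sufficiency.** Let $N(k,r)>d$. A step has $C=[t-1]$ and $s>t$, so

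$$t+2\le N(k,r). \tag{4}$$

We exclude both cases of Lemma 3.

If $t\le k-1$, take $T=C$. By Lemma 1(a), the powers of any three pairwise non-proportional linear forms in $y_t,y_s$ are independent modulo $W_T$. This excludes case 2, and it excludes case 1 because $\alpha_m\ne0$. From now on let $t\ge k$.

*(i) The direction.* Call a panel *free* if the $t+2$ forms

$$(a_1^S)^r,\ \dots,\ (a_{t-1}^S)^r,\ p^r,\ y_s^r,\ y_t^r$$

are independent. Put $i=t-k+2\ge2$ and $T=\{i,\dots,t-1\}$. The columns in $T$, together with $p,y_s,y_t$, have independent powers by Lemma 1(a). The columns before $i$ are generic on $S$, and by (4) and Lemma 1(b) they preserve independence. So $T$ is free, which excludes case 2.

*(ii) Finitely many candidate effects.* For any free panel $T$, set

$$L_T=W_T+\operatorname{span}(p^r,y_s^r),\qquad Z_T=\{x:(y_t+xy_s)^r\in L_T\}.$$

In case 1, freeness and $\alpha_m\ne0$ force $\mu_m\ne0$, and hence $x\in Z_T$.

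Take a linear functional that vanishes on $L_T$ but not on $y_t^r$. Its value on $(y_t+xy_s)^r$ is a nonzero polynomial in $x$ of degree at most $r-1$. Thus $|Z_T|\le r-1$. Since $a_{st}\in Z_T$, this settles $r=2$.

If $k=2$, the columns in $C$ together with $p,y_s,z$ have at most $t+2\le r+1$ distinct directions, and the direction of $p$ occurs only once. Lemma 1(a) then forces $\alpha_m=0$, a contradiction. So we may assume $k,r\ge3$.

*(iii) A second panel.* Let $T'=(T\setminus\{i\})\cup\{i-1\}$ and $U=(T\setminus\{i\})\cup\{t,s\}$, so that $|U|=k-1$.

On $T'\cup\{t,s\}$, the columns $i,\dots,t$ together with $y_s,y_t$ are $k+1$ pairwise non-proportional forms of rank $k-1$. Their powers are independent by Lemma 1(a), as $r\ge3$. Column $i-1$ brings a new variable, and the earlier columns are generic. So $T'$ is free.

The finite set $Z_{T'}$ does not depend on row $i$ of $A$. We will prove the following claim.

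> For generic rows $U$ and every $x\ne a_{st}$, almost every choice of row $i$ gives $x\notin Z_T$.

Applying the claim to the finitely many elements of $Z_{T'}$ and using Fubini's theorem gives $Z_T\cap Z_{T'}=\{a_{st}\}$ generically. This excludes case 1.

*(iv) Proof of the claim.* We specialize some columns to a hyperplane, as in the Horace method for interpolation (Alexander and Hirschowitz 1995). Write $u_j=a_j^U$, so that $a_j^S=a_{ij}y_i+u_j$ on $S=U\cup\{i\}$. The set $Y=\{u_{i+1},\dots,u_t,y_s\}$ is a basis of the linear forms on $U$. By Lemma 1(b) and Fubini's theorem, generic rows $U$ have two properties, neither of which involves $x$.

- The $r$-th powers of $Y\cup\{u_1,\dots,u_{i-1}\}$ span a space of dimension $\min\{N(k-1,r),\,k+i-2\}$.
- For every $J\subseteq[i]$ with $i\in J$ and $|J|\le N(k,r-1)$, there are nonzero values $a_{ij}$, $j\in J\setminus\{i\}$, that make the forms $(a_j^S)^{r-1}$, $j\in J$, independent.

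Fix $x\ne a_{st}$ and $z=y_t+xy_s$. The $r$-th powers of the $k$ forms in $Y\cup\{z\}$ are independent by Lemma 1(a). By the first property, they stay independent after adding $u_j^r$, $j\in J_0$, for some $J_0\subseteq[i-1]$ with

$$|J_0|=\min\{N(k-1,r)-k,\ i-2\}.$$

Put $J_1=[i]\setminus J_0$. Since $i+k=t+2$, inequality (4) gives

$$|J_1|=\max\{t+2-N(k-1,r),\ 2\}\le N(k,r-1).$$

Set $a_{ij}=0$ for $j\in J_0$, and choose the entries on $J_1$ by the second property.

Consider a linear relation among the $r$-th powers of $a_1^S,\dots,a_t^S,y_s,z$. Differentiating in $y_i$ shows that its coefficients on $J_1$ vanish. The remaining coefficients vanish by the choice of $J_0$. So these powers are independent for one choice of row $i$, and hence for almost every choice. In particular $x\notin Z_T$. □

**Remark.** The sufficiency proof uses at most $3\binom d2$ of the data sets. It uses only their cumulants of order exactly $r$, and it allows the competitor's cumulants to be arbitrary real numbers. The necessity proof still works if the edge $d-1\to d$ is deleted, and Lemma 2 then produces a competitor that has this edge. Thus the ambiguity can affect the graph as well as the coefficients.

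**Corollary 1.** *With Gaussian noise and generic variances, almost every acyclic coefficient matrix is identified by two data sets on each $k$-subset if $k(k+1)/2>d$. If $k(k+1)/2\le d$, almost none is identified by any finite collection of data sets with at most $k$ variables.*

### Arbitrary Graphs

Missing edges put the columns of $A$ in special position, and this can make the problem much harder.

**Theorem 3.** *Let $3\le k\le d$ and $r\ge2$, and consider only models that satisfy Assumption 1. If $k+r-1>d$, every DAG is $(k,r)$-identifiable. Otherwise, there is a $(k,r)$-unidentifiable DAG with $2d-3$ edges.*

*Proof.* **Necessity.** Let $1,\dots,d-2$ be roots, each pointing to both $d-1$ and $d$, and add the edge $d-1\to d$. A set $S\supseteq\{d-1,d\}$ with $|S|\le k$ omits at least $d-k\ge r-1$ roots. Their columns, together with columns $d-1$ and $d$, generically give at least $r+1$ non-proportional linear forms in $y_{d-1},y_d$. By Lemma 1(a), $S$ is saturated. Lemma 2 applies, and its competitors satisfy Assumption 1 for small $\delta$ by continuity.

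**Sufficiency.** Take the step given by Lemma 3. We use only panels of size $\min\{k-2,|C|\}$, so that $|C\setminus T|\le d-k\le r-2$. Call a nonzero linear form in $y_t,y_s$ *masked* for $T$ if it is proportional to some nonzero $a_j^S$ with $j\in C$. The power of a masked form is zero modulo $W_T$. We need two facts.

*Fact 1. The powers of up to three pairwise non-proportional unmasked forms are independent modulo $W_T$.*

It is enough to treat three forms. Add one representative of each direction among the nonzero $a_j^S$, $j\in C$. The resulting set has rank $|T|+2$, since $A_{T,T}$ is invertible. Its size is at most $|C|+3\le|T|+r+1$. So Lemma 1(a) applies.

*Fact 2. A form $z$ proportional to neither $p$ nor $y_s$ is unmasked for some panel.*

Let $J$ be the set of $j\in C$ for which $a_j^{\{t,s\}}$ is a nonzero multiple of $z$. Only these columns can mask $z$, so assume $J\neq\emptyset$. The matrix $A_{\{t,s\},J}$ has rank one. By Theorem 1, a single vertex $w$ meets all paths from $J$ to $\{t,s\}$. Hence

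$$a_j^{\{t,s\}}=a_{wj}\,a_w^{\{t,s\}}\qquad(j\in J).$$

It follows that all these $a_{wj}$ are nonzero and that $a_w^{\{t,s\}}$ is a nonzero multiple of $z$. Columns outside $C$ restrict to multiples of $p$ or $y_s$, so $w\in C$. As $k\ge3$, we can choose a panel containing $w$. Every $a_j^S$ with $j\in J$ then involves $y_w$, so $z$ is unmasked.

In case 1 of Lemma 3, choose a panel for which $z$ is unmasked. Since $\mu_m\ne0$, dropping the masked terms from the congruence contradicts Fact 1.

In case 2, every ancestor of $t$ is an ancestor of $s$. So $a_{tj}\ne0$ implies $a_{sj}\ne0$, and $y_t$ is never masked. If $z$ is proportional to $p$ or $y_s$, the congruence involves at most three directions, and $\lambda_m\ne0$ contradicts Fact 1. Otherwise, fix any panel. If $p$ or $y_s$ is masked, at most three unmasked directions remain, and we have the same contradiction. If neither is masked, then $p^r,y_s^r,y_t^r$ are independent modulo $W_T$ by Fact 1, contrary to Lemma 3. □

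## 5 Model Estimation

In this section $G$ is complete, each $k$-subset is measured twice, and each data set has $n$ independent samples.

### Closed-Form Estimation

When $N(k,r)\ge d+r-1$, linear algebra suffices. For $r=2$ this is exactly the threshold of Theorem 2. Algorithm 1 removes one source at a time, as do DirectLiNGAM (Shimizu et al. 2011) and the method of Schkoda, Robeva, and Drton (2024). It recognizes the source by invariance across data sets, in the spirit of Ghassami et al. (2017).

**Algorithm 1: Estimation from cumulants of order $r$**

1. Set $C=\emptyset$.
2. Let $T$ consist of the $\min\{k-2,|C|\}$ variables most recently added to $C$.
3. For distinct $u,v\notin C$, take two data sets $m,m'$ containing $S=T\cup\{u,v\}$. In each, fit $K_r^{\cdot,S}$ by least squares as a combination of the $(a_j^S)^r$, $j\in C$, plus a form in $y_u,y_v$. Write that form as $c_0y_u^r+rc_1y_u^{r-1}y_v+\cdots$, and record the slope $c_1/c_0$ as $c_{uv}^m$ or $c_{uv}^{m'}$.
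4. Choose $u$ to minimize $\max_v|c_{uv}^m-c_{uv}^{m'}|$. Set $a_{uu}=1$, set $a_{vu}=c^m_{uv}$ for $v\notin C\cup\{u\}$, and set $a_{vu}=0$ for $v\in C$. Add $u$ to $C$.
5. Repeat steps 2–4 until one variable remains. Give it a unit column and return $I-A^{-1}$.

**Proposition 1.** *If $N(k,r)\ge d+r-1$ and the parameters are generic, Algorithm 1 returns $B$ from exact cumulants. With sample cumulants and finite moments of order $2r$, its error is $O_P(n^{-1/2})$.*

*Proof.* Suppose $C=[t-1]$ and its columns are correct. The regressors in step 3 are independent. Indeed, start with the $r+1$ monomials in $y_u,y_v$. The columns of $T$, taken in decreasing order, each bring a new variable. The other columns are generic, and the total number of regressors is at most $d+r-1$, so Lemma 1(b) applies.

The fitted form is therefore $\sum_{j\notin C}\kappa_j^m(a_{uj}y_u+a_{vj}y_v)^r$, and $c_0\ne0$ generically. If $u=t$, both slopes equal $a_{vt}$. If $u>t$, then in the notation of the step $(C,t,u)$,

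$$c^m_{ut}=\frac{\alpha_ma_{ut}^{r-1}}{\alpha_ma_{ut}^r+\beta_m},$$

which differs between the two data sets by (3). So step 4 selects $t$ and finds its column.

Near the true cumulants, the selections do not change and all operations are smooth. This gives the rate. □

### Sample Size for Nearly Gaussian Noise

The critical order also limits estimators that use the whole distribution, including likelihood-based and adversarial ones. Consider

$$e_j^m=\sigma_j^mg_j^m+\varepsilon\,\xi_j^m, \tag{5}$$

where $\sigma^m_j>0$, the $g_j^m$ are standard Gaussian, the $\xi_j^m$ are bounded and centered, and all these variables are independent. We let the known parameter $\varepsilon$ tend to zero, with the rest of the model fixed.

**Theorem 4.** *Let $r$ be the least order with $N(k,r)>d$, and suppose $r\ge3$. Let $B$ and the cumulants of the $\xi^m_j$ be generic.*

*(a) If $n\varepsilon^{2r}\to\infty$, then minimum-distance fitting of the order-$r$ sample cumulants divided by $\varepsilon^r$ estimates $B$ consistently. The fit may be taken over any compact set of acyclic matrices and cumulants that contains the truth.*

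*(b) If $n\varepsilon^{2r}\to0$, there is a fixed model of the form (5) with $B'\ne B$ such that the total variation distance between the laws of the entire data tends to zero.*

*Proof.* (a) Sample cumulants have error $O_P(n^{-1/2})$, uniformly in $\varepsilon\le1$. The Gaussian terms do not contribute at order $r$. So the rescaled sample cumulants converge in probability to (1), computed from the $\xi_j^m$. By the remark after Theorem 2, this limit determines $B$. Continuity and compactness give consistency.

(b) We use a standard moment-matching bound for Gaussian mixtures (see Wu and Yang 2020). Since $N(k,r-1)\le d$, the proof of Theorem 2 gives saturation at order $r-1\ge2$. Apply Lemma 2 with one small $\delta\ne0$, both to the Gaussian terms at order 2 and to the $\xi_j^m$ up to order $r-1$. The new variables $\xi'^m_j$ can be taken finitely supported, by Carathéodory's theorem.

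After whitening, an observation from a given data set is $Z+\varepsilon Y$ in one model and $Z+\varepsilon Y'$ in the other. Here $Z$ is standard Gaussian with density $\phi$, and $Y,Y'$ are bounded, centered, and have equal moments up to order $r-1$. Let $f,f'$ be the two densities. Then

$$f(x)/\phi(x)=\mathbb E\exp\big(\varepsilon\langle x,Y\rangle-\varepsilon^2\|Y\|^2/2\big)\ge\exp\big(-\varepsilon^2\,\mathbb E\|Y\|^2/2\big)$$

by Jensen's inequality. Gaussian integration gives $\int ff'/\phi=\mathbb E\exp(\varepsilon^2\langle Y,Y'\rangle)$ for independent $Y,Y'$, and likewise for $f^2$ and $f'^2$. Expanding the exponentials,

$$\int\frac{(f-f')^2}{\phi}=\sum_{q\ge r}\frac{\varepsilon^{2q}}{q!}\big\|\mathbb EY^{\otimes q}-\mathbb EY'^{\otimes q}\big\|^2=O(\varepsilon^{2r}).$$

So the chi-squared divergence, and hence the Kullback–Leibler divergence, is $O(\varepsilon^{2r})$ per observation. Summing over the observations and applying Pinsker's inequality completes the proof. □

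For $d=100$, the required sample size thus grows like $\varepsilon^{-26}$ when $k=3$, like $\varepsilon^{-10}$ when $k=5$, and like $\varepsilon^{-6}$ when $k=8$. From $k=14$ onward, covariances suffice even at $\varepsilon=0$.

## 6 Extension to Random Graphs

Theorems 2 and 3 give very different thresholds. We now show that typical graphs follow the first one. Call $G$ *$\ell$-linked* if for all $j<i$ there are at least $\lfloor(i-j)/\ell\rfloor$ internally disjoint directed paths from $j$ to $i$.

**Theorem 5.** *Let $G$ be $\ell$-linked for a positive integer $\ell$.*

*(a) If $N(k,r)\le d-\ell k$, then $G$ is $(k,r)$-unidentifiable.*

*(b) If $N(k,r)\ge d+r-1$ and $k\ge3\ell^2$, then $G$ is $(k,r)$-identifiable.*

*Proof.* For $j\notin S$ we have $a_j^S=\sum_cb_{cj}a_c^S$, where $c$ runs over the children of $j$. Later columns do not involve the coefficients $b_{cj}$. Given those columns, $a_j^S$ is therefore a generic element of the span of its children's columns. Let $\rho_j$ be the dimension of that span.

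By Theorem 1, some set $Q\subseteq(j,d]$ of size $\rho_j$ meets every path from $j$ to $S$. Either $Q$ contains $S\cap(j,d]$, or there is a last element $i$ of $S\cap(j,d]$ outside $Q$. In the second case, $Q$ contains $S\cap(i,d]$ and an interior vertex of every path from $j$ to $i$. Hence

$$\rho_j\ge\min\Big\{|S\cap(j,d]|,\ \min_{i\in S,\,i>j}\big(|S\cap(i,d]|+\lfloor(i-j)/\ell\rfloor\big)\Big\}. \tag{6}$$

(a) Fix $S\supseteq\{d-1,d\}$ with $|S|\le k$. Call $j\notin S$ *deficient* if $\rho_j<|S\cap(j,d]|$. By (6), such a vertex has a witness $i>j$ with $i-j<\ell\,|S\cap(j,i]|$.

Take the first deficient vertex $j_1$ and a witness $i_1$, then the first deficient $j_2\ge i_1$ and a witness $i_2$, and so on. The intervals $[j_u,i_u)$ cover all deficient vertices, and the intervals $(j_u,i_u]$ are disjoint. So there are at most $\sum_u(i_u-j_u)\le\ell k$ deficient vertices.

Now insert the columns in decreasing order, as in the necessity proof of Theorem 2. Unless $S$ is saturated, every vertex that is not deficient raises the dimension. There are at least $d-\ell k\ge N(k,r)$ of them, so $S$ is saturated in either case. Lemma 2 applies.

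(b) Fix a step $(C,t,s)$, and let $T$ consist of the last $\min\{k-2,|C|\}$ elements of $C$. We show that the $r+1$ monomials of degree $r$ in $y_t,y_s$, together with the $(a_j^S)^r$ for $j\in C$, are independent. Any three distinct directions in $y_t,y_s$ then have independent powers modulo $W_T$, which excludes both cases of Lemma 3.

Start with the monomials and insert the columns of $C$ in decreasing order. Those in $T$ bring new variables. So suppose $h=|C\setminus T|>0$, in which case $|S|=k$.

Linkedness gives $[t-\ell]\subseteq C\subseteq[t+\ell-1]\setminus\{t\}$. Thus $h\le t+\ell-k\le t-\ell$. It follows that $C\setminus T=[h]$ and that the $u$-th element of $S$ is at least $h+u$.

For $j\le h$, put $\nu=h-j+k$, so that $k\le\nu\le d-1$. Just before column $j$ is inserted, the span has dimension $\nu+r-1$. The quantity $k-u+\lfloor(h-j+u)/\ell\rfloor$ is nonincreasing in $u$, so (6) gives

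$$\rho_j\ge\min\{k,\lfloor\nu/\ell\rfloor\}.$$

By Lemma 1(b), it suffices to show $N(\rho_j,r)\ge\nu+r$. If $\rho_j=k$, this follows from the hypothesis. Otherwise $\rho_j\ge\lfloor\nu/\ell\rfloor\ge2\ell+1$, and

$$N(\rho_j,r)\ge\frac{\rho_j(\rho_j+1)}2+r-2\ge\ell(\rho_j+1)+r-1\ge\nu+r.\qquad\square$$

**Corollary 2.** *Fix $r\ge2$ and $\pi\in(0,1]$, and include each edge $j\to i$, $j<i$, independently with probability $\pi$. With probability tending to one, the least $k$ for which $G$ is $(k,r)$-identifiable is*

$$(r!\,d)^{1/r}+O(\log d).$$

*Proof.* Put $\ell=\lceil48\pi^{-2}\log d\rceil$. For $i-j\ge\ell$, the number of two-edge paths from $j$ to $i$ is binomial, with mean at least $(i-j)\pi^2/2$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-\ell\pi^2/16}\le d^{-3}$. Half the mean is at least $(i-j)/\ell$. So $G$ is $\ell$-linked with probability at least $1-1/d$.

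The result follows from Theorem 5 and the inequalities $k^r/r!\le N(k,r)$ and $N(k,r)+\ell k\le(k+r+\ell)^r/r!$. □

## 7 Conclusions

When data sets differ both in their variables and in their noise distributions, measuring more variables together can replace reporting higher moments. The threshold is $\binom{k+r-1}{r}>d$ for complete graphs, asymptotically the same for random graphs of constant density, and $k+r-1>d$ over all graphs. At $r=2$, these results say when non-Gaussianity can be dropped altogether.

The results concern generic parameters and a causally sufficient integrated variable set. The positive results also ask for more coverage of the variable subsets than CD-MiNi does, and we have not evaluated the estimator empirically. An exact threshold for each individual graph and each collection of variable sets remains open.
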